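# On the Price of Uniform Stability: Optimal Rates and the Limits of ℓ_p Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-wise $\ell_p$ regularization has been recommended because it is uniformly stable. We ask how stable *any* method can be if it must fit every sample of size $n$ to within $\varepsilon$ of the best predictor in a given class. For squared loss with bounded predictions and responses, we answer this for every norm ball and every set of feature vectors. The optimal stability is $\sup_{\delta\ge\varepsilon}\min\{\delta,\delta^2\mathrm{fat}(\delta)/(n\varepsilon)\}$, where fat is the fat-shattering dimension, up to a factor $O(\log^4(2n/\varepsilon))$ and a constant rescaling of $\varepsilon$. The upper bound holds for all bounded function classes, so stability can always certify the Rademacher rate up to logarithms. The algorithm is not efficient, and it outputs a nonlinear predictor.

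We prove that the output cannot in general be kept in the model. On the $\ell_1$ ball in sufficiently high dimension, there are feature sets where the optimum is at most $1/(n\varepsilon)$ up to logarithms, while linear predictors of bounded norm cannot improve on the order $\min\{1,1/(n\varepsilon^2)\}$. On step features in dimension $d$, no data-independent penalty on this ball improves on the order $\min\{1,\log d/(n\varepsilon)\}$, which bridge regression attains. When the features fill the dual ball, group bridge regression is optimal among all algorithms up to a universal constant.

*Keywords:* uniform stability, $\ell_p$ regularization, group bridge regression, fat-shattering dimension, improper learning, graphs of large girth

## 1. Introduction

The usual way to make a learning method insensitive to single observations is to add a penalty. Given examples $(\mathbf a_i,y_i)$ and a norm ball $K$ of coefficient vectors, one solves

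$$\min_{\mathbf x\in K}\ \frac1{2n}\sum_{i=1}^n(\mathbf a_i^T\mathbf x-y_i)^2+P(\mathbf x). \tag{1}$$

If replacing one example moves every prediction only slightly, the method is uniformly stable and it generalizes [2]. The Lasso lacks this property [3]. Wibisono *et al.* [4] gave a sufficient condition on $P$, and Pham [1] verified it for the group bridge penalty $\lambda\sum_g\|\mathbf x_g\|_2^p$ with $1<p\le2$.

A constant predictor is perfectly stable, so such bounds must be compared at a fixed accuracy $\varepsilon$. The bound of [1] also diverges as $p\to1$, and it does not improve when the features are highly structured. It is therefore natural to ask what the best possible stability is, and whether a penalty attains it.

Two general constructions are known. Shalev-Shwartz *et al.* [5] showed that any learner can be stabilized by running it on a small subsample, with a polynomial loss in the rate. Dagan and Feldman [6] found the nearly optimal trade-off for binary classes, using a random net and exponential weights. For a real-valued class with Rademacher complexity $O(n^{-1/2})$, subsampling gives stability $1/(n\varepsilon^2)$, and a single net gives about $1/(n\varepsilon^3)$. Ridge regression achieves $1/(n\varepsilon)$ on the Euclidean ball, but that argument needs a strongly convex penalty of small range. Sharp or nearly sharp trade-offs are also known for several particular estimation problems [7] and for soft-max functions [8].

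This work makes three contributions. First, we determine the optimal trade-off for every bounded linear model, up to logarithms. In particular, the ridge rate $1/(n\varepsilon)$ is attainable, up to logarithms, whenever the Rademacher complexity is $O(n^{-1/2})$.

Second, we show that this fails for linear predictors of bounded norm. For them, subsampling is optimal in the worst case over all dimensions. Some polynomial loss in the passage from learnability to uniform stability is thus unavoidable when the output must stay in the model, even for least squares.

Third, we locate $\ell_p$ regularization in this picture. It is optimal among all algorithms when the features fill the dual ball. On the $\ell_1$ ball it is optimal among penalties even for very simple features. When $\log d$ is large enough, a bridge penalty whose groups are *learned from the data* does better on such features than every fixed penalty.

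Section 2 states the results, Section 3 gives the algorithms, and Section 4 concludes. The theorems are proved in the appendices.

## 2. Algorithmic Stability at a Given Accuracy

Let $\mathcal F$ be a nonempty class of functions from a set $\mathcal A$ to $[-1,1]$. A sample $\mathbf z$ is a list of $n\ge2$ examples in $\mathcal A\times[-1,1]$. Two samples are *neighbors* if they differ in one place. The loss $V(t,y)=\frac12(t-y)^2$ is 2-Lipschitz in $t\in[-1,1]$, and $R_{\mathbf z}(h)=\frac1n\sum_iV(h(\mathbf a_i),y_i)$.

An algorithm assigns a predictor $h_{\mathbf z}:\mathcal A\to\mathbb R$ to each sample. It is *$\varepsilon$-accurate* if

$$R_{\mathbf z}(h_{\mathbf z})\le\inf_{f\in\mathcal F}R_{\mathbf z}(f)+\varepsilon\quad\text{for all }\mathbf z.$$

It is *$\beta$-stable* if $|h_{\mathbf z}(\mathbf a)-h_{\mathbf z'}(\mathbf a)|\le\beta$ for all neighbors $\mathbf z,\mathbf z'$ and all $\mathbf a\in\mathcal A$. Throughout, $0<\varepsilon\le1$ and $\Lambda=\log(2n/\varepsilon)$. The letters $c,C$ denote positive universal constants.

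A *linear model* consists of a compact, convex, symmetric set $K\subset\mathbb R^d$ and a feature set $\mathcal A\subset\mathbb R^d$ containing $\mathbf 0$, with $|\mathbf a^T\mathbf x|\le1$ on $\mathcal A\times K$. Its class is $\{\mathbf a\mapsto\mathbf a^T\mathbf x:\mathbf x\in K\}$. We call $(\mathbf 0,0)$ the *null example*.

An algorithm is *$\rho$-linear* if $h_{\mathbf z}(\mathbf a)=\mathbf a^T\mathbf x_{\mathbf z}$ with $\mathbf x_{\mathbf z}\in\rho K$. It is *penalized* if $\mathbf x_{\mathbf z}$ solves (1) for a function $P$ that does not depend on the sample. This function need not be convex, and it may depend on $n,\varepsilon,K$ and $\mathcal A$.

These notions agree with the usual ones. Since $V(t,-1)-V(t,1)=2t$, stability of the loss implies stability of the prediction with the same constant. For randomized algorithms the same holds for expected losses and mean predictions. An $\varepsilon$-accurate, $\beta$-stable algorithm with values in $[-1,1]$ has loss stability $2\beta$, and hence expected excess risk at most $\varepsilon+2\beta$ [2].

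Conversely, suppose a possibly randomized $\beta$-stable algorithm has expected excess risk at most $\varepsilon$ under every distribution. Run it on $n$ draws with replacement from $\mathbf z$, and average the predictor over all randomness. The result is $\varepsilon$-accurate by Jensen's inequality. It is $\beta$-stable because each example is drawn once on average. Averaging preserves $\rho$-linearity, so the lower bounds of Theorems 2.1 and 2.3 also apply to randomized algorithms and to excess risk.

The fat-shattering dimension $\mathrm{fat}(\delta)$ is the supremum of the $k$ for which there are points $\mathbf a_1,\dots,\mathbf a_k$ and numbers $s_1,\dots,s_k$ with the following property: for every $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ satisfies $\sigma_i(f(\mathbf a_i)-s_i)\ge\delta$ for all $i$. Put

$$\Psi(n,\varepsilon)=\sup_{\delta\ge\varepsilon}\ \min\Big\{\delta,\ \frac{\delta^2\,\mathrm{fat}(\delta)}{n\varepsilon}\Big\}.$$

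**Theorem 2.1.**

*(a) For every class $\mathcal F$ there is an $\varepsilon$-accurate algorithm, with values in $[-1,1]$, whose stability is at most $C\Lambda^4\,\Psi(n,\varepsilon/256)$. This holds for any loss that is convex and 2-Lipschitz in the prediction.*

*(b) For every linear model with squared loss, an $\varepsilon$-accurate, $\beta$-stable algorithm has $\beta\ge\frac12\Psi(n,8\varepsilon)$.*

With independent uniform signs $\sigma_i$, write

$$\mathrm{Rad}_m=\sup_{\mathbf a_1,\dots,\mathbf a_m}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_if(\mathbf a_i)\Big|.$$

**Corollary 2.2.** *Every class $\mathcal F$ has an algorithm whose accuracy and stability are both at most $C(\mathrm{Rad}_n\log^2n+1/n)$.*

We say that a class has *complexity at most $B$* if $\mathrm{Rad}_m\le B/\sqrt m$ for all $m$. Shattering $k$ points at scale $\delta$ forces $\mathrm{Rad}_k\ge\delta$, so such a class has $\mathrm{fat}(\delta)\le B^2/\delta^2$. Theorem 2.1 then gives stability $C\Lambda^4B^2/(n\varepsilon)$. Linear predictors can lose a further factor of $1/\varepsilon$.

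**Theorem 2.3.**

*(a) Every linear model of complexity at most $B$, where $B\ge1$, has an $\varepsilon$-accurate 1-linear algorithm with stability at most $34B^2/(n\varepsilon^2)$.*

*(b) There is a universal $B_0$ with the following property. For all $\rho\ge1$, $B\ge B_0$, $\varepsilon\le1/32$ and $n$, there is a linear model of complexity at most $B$, with $K$ an $\ell_1$ unit ball of some finite dimension, in which every $\varepsilon$-accurate, $\beta$-stable, $\rho$-linear algorithm has*

$$\beta\ge c_\rho\min\Big\{1,\frac{B^2}{n\varepsilon^2}\Big\}.$$

*Here $c_\rho>0$ depends only on $\rho$.*

Part (a) is the subsampling argument of [5], and part (b) shows that it cannot be improved. For fixed $B$, the bound $\varepsilon+2\beta$ on the excess risk can always be made of order $n^{-1/2}$, up to logarithms. For linear predictors of bounded norm, the best possible worst-case order of this bound is $n^{-1/3}$.

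We turn to penalties. For a vector with $G$ groups, let $\|\mathbf x\|_{2,p}^p=\sum_g\|\mathbf x_g\|_2^p$.

**Theorem 2.4.** *Let $1\le p\le2$ and $K=\{\|\mathbf x\|_{2,p}\le1\}$. Put $D=\min\{1/(p-1),\log(eG)\}$ and $\bar p=1+1/D$.*

*(a) For every linear model on $K$, the penalty $\varepsilon\sum_g\|\mathbf x_g\|_2^{\bar p}$ is $\varepsilon$-accurate and has stability at most $CD/(n\varepsilon)$.*

*(b) If $\mathcal A$ is the whole dual ball and $\varepsilon\le1/16$, every $\varepsilon$-accurate, $\beta$-stable algorithm has $\beta\ge c\min\{1,D/(n\varepsilon)\}$.*

*(c) Let $K$ be the $\ell_1$ ball in dimension $d\ge2$. Let $\mathcal A$ consist of $\mathbf 0$ and the step vectors $(-1,\dots,-1,1,\dots,1)$. This model has complexity at most 4. Nevertheless, for $n\ge32$ and $\varepsilon\le1/512$, every $\varepsilon$-accurate, $\beta$-stable penalized algorithm has $\beta\ge c\min\{1,\log d/(n\varepsilon)\}$.*

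Part (a) is the standard strong convexity argument [1, 4, 9], included for comparison. Table 1 collects the consequences for the $\ell_1$ ball.

*Table 1: Best stability on the $\ell_1$ ball, in the worst case over feature sets of complexity at most $B$. Here $B$ exceeds a universal constant, $n\ge32$ and $\varepsilon\le1/512$. Entries are capped at 1. The first two rows also take the worst dimension.*

| Algorithms allowed | Order of stability | Sharp up to |
|---|---|---|
| All | $B^2/(n\varepsilon)$ | a factor $O(\Lambda^4)$ |
| Linear, bounded norm | $B^2/(n\varepsilon^2)$ | a constant |
| Penalized | $\log d/(n\varepsilon)$ | a constant |

Letting the groups depend on the data gives an intermediate rate, and it stabilizes the coefficients themselves.

**Theorem 2.5.** *Let $K$ be the $\ell_1$ ball in $\mathbb R^d$, and suppose $1\le B\le\sqrt{\log d}$ and $\varepsilon\le B/(16\sqrt{\log d})$. Every model on $K$ of complexity at most $B$ has an $\varepsilon$-accurate 1-linear algorithm such that, for all neighbors,*

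$$\|\mathbf x_{\mathbf z}-\mathbf x_{\mathbf z'}\|_1\le C\Lambda^3\,\frac{B\sqrt{\log d}}{n\varepsilon}.$$

*In some such model, every $\varepsilon$-accurate 1-linear algorithm has neighbors with $\|\mathbf x_{\mathbf z}-\mathbf x_{\mathbf z'}\|_1\ge c\min\{1,B\sqrt{\log d}/(n\varepsilon)\}$.*

## 3. Stable Algorithms

The algorithms behind Theorems 2.1 and 2.5 share one sub-problem: approximating a class on most of the sample after reading only a small part of it.

### 3.1. The common sub-problem

We use the covering theorem of Alon *et al.* [10], in the form of [11, Theorem 12.8]. On any set of at most $n$ points, and for $0<\gamma\le1$, the class $\mathcal F$ has a sup-norm $\gamma$-cover whose size has logarithm at most

$$C\min\{\mathrm{fat}(\gamma/4),n\}\log^2(2n/\gamma).$$

Hence there is a universal $C_1\ge1$ such that, for $\varepsilon/8\le\delta\le1$, there are $\delta/8$-covers of size at most $e^H$ whenever

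$$H\ge\max\big\{1,\ C_1\Lambda^2\min\{\mathrm{fat}(\delta/32),n\}\big\}. \tag{2}$$

A *pilot* of rate $q$ is a random set $Q\subset\{1,\dots,n\}$ that contains each index independently with probability $q$. Its *net* $\mathcal N$ is a maximal subset of $\mathcal F$ whose members are more than $\delta/4$ apart in the sup norm on $(\mathbf a_i)_{i\in Q}$. The net is chosen by a fixed rule that reads only these points. Every $f\in\mathcal F$ has a *representative* in $\mathcal N$ within $\delta/4$ of it on the pilot.

**Lemma 3.1.** *Under (2), $|\mathcal N|\le e^H$. There is a random variable $M$ such that every $f$ differs from its representative by more than $\delta$ at no more than $M$ sample points. It satisfies $\mathbb EM\le3H/q$, and $M=0$ if $q=1$.*

*Proof.* Fix a $\delta/8$-cover on the whole sample. Each of its elements covers at most one member of $\mathcal N$, which gives the first claim.

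For each pair of cover elements, consider the set of indices at which they differ by more than $3\delta/4$. Let $M$ be the largest size of such a set that is disjoint from $Q$. The cover elements of $f$ and of its representative differ by at most $\delta/2$ on $Q$. They differ by more than $3\delta/4$ wherever $f$ and its representative differ by more than $\delta$. So $M$ bounds the number of these points.

Finally, $\Pr(M>t)\le\min\{1,e^{2H-qt}\}$. Integration gives $\mathbb EM\le(2H+1)/q\le3H/q$. ∎

### 3.2. Shrinking tubes

A *tube* $T$ assigns a nonempty closed interval $T(\mathbf a)\subset[-1,1]$ to each $\mathbf a\in\mathcal A$. Let $f^T(\mathbf a)$ be the point of $T(\mathbf a)$ nearest to $f(\mathbf a)$, and put

$$U_{\mathbf z}(T)=\inf_{f\in\mathcal F}R_{\mathbf z}(f^T).$$

For a function $g$, let $T[g,\delta](\mathbf a)$ be the image of $[g(\mathbf a)-\delta,g(\mathbf a)+\delta]$ under projection onto $T(\mathbf a)$. This is a subinterval of $T(\mathbf a)$ of length at most $2\delta$.

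Let $T_0(\mathbf a)=[\inf_ff(\mathbf a),\sup_ff(\mathbf a)]$, and let $2\delta_0$ be the supremum of the lengths of these intervals. Put $\delta_j=2^{-j}\delta_0$, and let $J\ge0$ be the least integer with $\delta_J\le\varepsilon/4$. For $1\le j\le J$ we have $\delta_j>\varepsilon/8$ and $\mathrm{fat}(\delta_j/32)\ge1$. Set $H_j=C_1\Lambda^2\min\{\mathrm{fat}(\delta_j/32),n\}$ and

$$q_j=\min\Big\{1,\frac{96J\delta_jH_j}{n\varepsilon}\Big\},\qquad \tau_j=\frac{\varepsilon}{4JH_j}. \tag{3}$$

For $j=1,\dots,J$, do the following.

- Step 1: Draw a fresh pilot $Q_j$ of rate $q_j$, and form its net $\mathcal N_j$ at scale $\delta_j$.
- Step 2: Give each $g\in\mathcal N_j$ the score $u(g)=U_{\mathbf z}(T_{j-1}[g,\delta_j])$.
- Step 3: Draw $g_j$ with probability proportional to $e^{-u(g)/\tau_j}$, and set $T_j=T_{j-1}[g_j,\delta_j]$.

The output $h_{\mathbf z}(\mathbf a)$ is the expected midpoint of $T_J(\mathbf a)$.

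One round resembles the method of [6], which uses the exponential mechanism [12]. Running exponential weights at many scales is familiar from online chaining [13]. The tubes are what make the combination stable: a changed decision at scale $\delta$ moves the final prediction by only $O(\delta)$, at every input.

### 3.3. Bridge regression with learned groups

In the setting of Theorem 2.5, put $\vartheta=B/\sqrt{\log d}$ and $\delta_j=2^{-j}$. Let $J\ge1$ be the least integer with $\delta_J\le\vartheta$. Take $H_j=1024\,C_1\Lambda^2B^2/\del_j^2$, where $\del_j=\delta_j$, and define $q_j$ by (3).

- Step 1: For each $j\le J$, draw a pilot of rate $q_j$. Form its net at scale $\delta_j$ for the $d$ coordinate functions, and let $\pi_j(l)$ be the representative of coordinate $l$.
- Step 2: At level $j$, group the coordinates by the value of $(\pi_1(l),\dots,\pi_j(l))$. Let $S_j\mathbf x$ be the vector of group sums, and let $S_{J+1}$ be the identity.
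- Step 3: Replace each feature vector $\mathbf a$ by $\tilde{\mathbf a}$, defined as follows. Start from $a_l^{(0)}=0$. Let $a_l^{(j)}$ be the point nearest to $a_{\pi_j(l)}$ within distance $3\delta_j$ of $a_l^{(j-1)}$. Let $\tilde a_l$ be the point nearest to $a_l$ within distance $\delta_J$ of $a_l^{(J)}$.
- Step 4: Put $D_j=2H_j$ for $j\le J$, put $D_{J+1}=\log d$, and let $p_j=1+1/D_j$. Solve (1) on the modified sample with

$$P(\mathbf x)=\frac{\varepsilon}{2(J+1)}\sum_{j=1}^{J+1}\|S_j\mathbf x\|_{p_j}^{p_j}.$$

The output is the mean of the solution over the pilots.

### 3.4. Discussion

- The tube algorithm settles what is possible, but we do not claim that it is efficient. One random run of the second algorithm needs only greedy clustering and one convex program.
- The dimension used for Theorem 2.3(b) can be doubly exponential in $B^2/\varepsilon^2$. Theorem 2.5 shows that a very large dimension is necessary. The exact dependence on $d$ of the best *prediction* stability of linear algorithms remains open.
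- Corollary 2.2 matches the uniform convergence rate. It makes no claim about the faster rates that localization can give for squared loss.
- We do not know whether the factor $\Lambda^4$ can be removed.

## 4. Conclusion

For bounded least squares, the price of uniform stability is determined by the fat-shattering dimension, up to logarithms. Group bridge regression pays the optimal price when the features fill the dual ball. For structured features there are two further costs, each unavoidable in the worst case. Keeping a linear predictor of bounded norm can cost a factor $1/\varepsilon$, up to logarithms. Fixing the penalty in advance can cost a factor that grows without bound with the dimension.

## Appendix A. Proof of Theorem 2.1 and Corollary 2.2

**Accuracy in (a).** Fix $T_{j-1}$ and $Q_j$. Take any $f\in\mathcal F$ and its representative $g\in\mathcal N_j$, and put $T=T_{j-1}[g,\delta_j]$.

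If $|f(\mathbf a)-g(\mathbf a)|\le\delta_j$, then $f^{T_{j-1}}(\mathbf a)$ lies in $T(\mathbf a)$, so it equals $f^T(\mathbf a)$. At the other sample points, of which there are at most $M_j$, both values lie in $T_{j-1}(\mathbf a)$ and differ by at most $4\delta_j$. Taking the infimum over $f$ gives

$$\min_{g\in\mathcal N_j}u(g)\le U_{\mathbf z}(T_{j-1})+8\delta_jM_j/n.$$

By Lemma 3.1 and (3), the last term has mean at most $\varepsilon/(4J)$.

The distribution in Step 3 minimizes expected score minus $\tau_j$ times entropy. Its expected score therefore exceeds the minimum score by at most $\tau_jH_j=\varepsilon/(4J)$. Summing over $j$,

$$\mathbb E\,U_{\mathbf z}(T_J)\le U_{\mathbf z}(T_0)+\varepsilon/2=\inf_fR_{\mathbf z}(f)+\varepsilon/2.$$

The midpoint of $T_J$ is within $\delta_J$ of every $f^{T_J}$, so using it costs at most $2\delta_J\le\varepsilon/2$. Jensen's inequality proves accuracy.

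**Stability in (a).** Let $\mathbf z,\mathbf z'$ differ at index $i$. Couple the two runs with the same pilots, and suppose they agree before round $j$. With probability $1-q_j$, the pilot $Q_j$ misses $i$ and the two nets coincide.

In that case, all predictions that enter the scores lie in $T_{j-1}$. The loss of such a prediction is within $4\delta_j$ of the loss of the midpoint of $T_{j-1}$. Apply this to the removed example and to the inserted one. The two score functions then differ by a constant independent of $g$, plus an error of at most $8\delta_j/n$.

The two distributions in Step 3 therefore have likelihood ratios between $e^{-16\delta_j/(n\tau_j)}$ and $e^{16\delta_j/(n\tau_j)}$. They can be coupled to disagree with probability at most $16\delta_j/(n\tau_j)$. Adding $q_j$, the runs first disagree in round $j$ with probability at most

$$\min\{1,\ 160J\delta_jH_j/(n\varepsilon)\}.$$

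When this happens, both final midpoints lie in the common tube $T_{j-1}$. They differ by at most $4\delta_j$ everywhere on $\mathcal A$. Hence

$$\beta\le4\sum_{j=1}^J\min\Big\{\delta_j,\ \frac{160\,C_1J\Lambda^2\,\delta_j^2\,\mathrm{fat}(\delta_j/32)}{n\varepsilon}\Big\}.$$

Since $J\le C\Lambda$ and $\delta_j/32>\varepsilon/256$, this is at most $C\Lambda^4\Psi(n,\varepsilon/256)$. Only convexity and the Lipschitz bound of the loss were used.

**Part (b).** Fix $\delta\ge8\varepsilon$ with $\mathrm{fat}(\delta)\ge1$, so that $\delta\le1$. Put

$$N=\lceil4\varepsilon n/\delta\rceil,\qquad k=\min\{\mathrm{fat}(\delta),N\},\qquad r=\lceil N/k\rceil.$$

Then $N\le kr\le2N-1\le n$. Take $k$ shattered points, and let $f_\sigma$ realize the sign pattern $\sigma$. The function $f=(f_\sigma-f_{-\sigma})/2$ belongs to the class and satisfies $\delta\le\sigma_if(\mathbf a_i)\le1$. Thus $V(f(\mathbf a_i),\sigma_i)\le\frac12-\frac\delta2$.

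Form a sample with $r$ copies of each $(\mathbf a_i,\sigma_i)$, padded with null examples, and call the output $h_\sigma$. Since $V(t,\sigma_i)\ge\frac12-\sigma_it$, accuracy gives

$$\frac1k\sum_i\sigma_ih_\sigma(\mathbf a_i)\ge\frac\delta2-\frac{\varepsilon n}{kr}\ge\frac\delta4.$$

Flipping $\sigma_i$ changes $r$ examples, so the average of the left side over $\sigma$ is at most $r\beta/2$. Also $r\le\max\{1,8\varepsilon n/(\delta\,\mathrm{fat}(\delta))\}$. Therefore

$$\beta\ge\frac\delta{2r}\ge\frac12\min\Big\{\delta,\frac{\delta^2\,\mathrm{fat}(\delta)}{8\varepsilon n}\Big\}.\qquad∎$$

**Corollary 2.2.** We use a standard comparison [14]. If $\delta>\mathrm{Rad}_n$, then $k=\mathrm{fat}(\delta)<n$. If $k\ge1$, repeat each shattered point $\lfloor n/k\rfloor$ times. Khintchine's inequality gives $n\,\mathrm{Rad}_n\ge\delta k\sqrt{\lfloor n/k\rfloor/2}$, and so $\delta^2k\le4n\,\mathrm{Rad}_n^2$.

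Apply Theorem 2.1(a) with $\varepsilon=1/n+1024\,\mathrm{Rad}_n\log^2n$, for which $\Lambda\le3\log n$. If this $\varepsilon$ exceeds 1, use the zero predictor. ∎

**Cube designs.** Index $2^k$ coordinates by $\sigma\in\{\pm1\}^k$. The *cube design* with parameters $(k,\delta)$ consists of $\mathbf 0$ and the $k$ vectors $\delta(\sigma_i)_\sigma$. On the $\ell_1$ ball it has $\mathrm{fat}(\delta)\ge k$, and its complexity is at most $\delta\sqrt k$ by Cauchy–Schwarz. With $k=\lfloor B^2\rfloor$ and $\delta=1$, part (b) gives the lower bound in the first row of Table 1.

## Appendix B. Proof of Theorem 2.3

We use four standard facts.

- For a 2-Lipschitz loss, empirical risk minimization on $m$ independent examples has expected excess risk at most $4\,\mathrm{Rad}_m$, by symmetrization and contraction [15].
- Composition with a 1-Lipschitz function vanishing at 0 at most doubles a Rademacher average [15, Theorem 4.12].
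- A $\{0,1\}$-valued class of VC dimension at most $v$, where $v\ge1$, has $\mathrm{Rad}_m\le C\sqrt{v/m}$ [16, Section 8.3].
- For every $\Delta\ge3$ there are finite $\Delta$-regular graphs of arbitrarily large girth [17].

**Part (a).** Draw $m=\lceil16B^2/\varepsilon^2\rceil$ examples with replacement from $\mathbf z$, minimize their risk over $K$, and average the minimizer over the draws. This is $\varepsilon$-accurate by the first fact and Jensen's inequality. A given index is drawn with probability at most $m/n$, so $\beta\le2m/n\le34B^2/(n\varepsilon^2)$.

**Part (b).** The coordinates will be the vertices of the $\mathbb Z_2$-homology cover of a graph of large girth. Such covers were used for embedding problems in [18, 19]. Weak features will force an accurate output to concentrate near a prescribed vertex. Other features, of low complexity, will record on which side of each edge the output lies. Nearly consistent answers on all edges would force the graph to have few edges. This last step is in the spirit of [20].

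We may assume that $\rho$ is an integer. Set

$$\zeta=\frac1{8\rho},\quad \Delta=18\rho,\quad s=\Big\lceil\frac{\log(2\Delta)}\zeta\Big\rceil,\quad \eta=16\varepsilon,\quad k=\min\Big\{n,\Big\lfloor\frac{B^2}{4\eta^2}\Big\rfloor\Big\}.$$

Since $\eta\le\frac12$ and $B\ge1$, we have $k/n\ge c\min\{1,B^2/(n\varepsilon^2)\}$. It suffices to prove $\beta\ge\zeta k/(2sn)$.

If $k<s/\zeta$, take $K=[-1,1]$ and $\mathcal A=\{0,1\}$. Theorem 2.1(b) gives $\beta\ge1/(2n)$, which is enough. From now on assume $s/k\le\zeta$.

*The graph.* Take a $\Delta$-regular graph of girth greater than $8k$, with $N$ vertices. Give each edge $s$ independent uniform colors from $\{1,\dots,k\}$. Call a path with $k$ edges *bad* if more than $\zeta k$ colors are absent from it.

A given path is bad with probability at most $2^ke^{-\zeta sk}\le\Delta^{-k}$, and there are at most $N\Delta^k$ such paths. Fix a coloring with at most $N$ bad paths, and delete one edge from each. At least $(\Delta/2-1)N\ge8\rho N$ edges remain.

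Some connected component $(\mathcal V,E)$ therefore has

$$|E|\ge8\rho|\mathcal V|,$$

girth greater than $8k$, and no bad path. All distances below are in this component. Let $E_i$ be the set of its edges that carry color $i$.

For adjacent vertices $u,w$, define

$$\chi_{uw}(v)=\mathbf 1\{\mathrm{dist}(w,v)<\mathrm{dist}(u,v)\le k\}.$$

Geodesics of length at most $k$ are unique, and there are no short odd cycles. Hence

$$\sum_{w\sim u}\chi_{uw}\le1,\qquad \chi_{uw}+\chi_{wu}\le1, \tag{4}$$

and the second inequality is an equality at every $v$ with $\mathrm{dist}(u,v)<k$.

*The coordinates.* Fix a vertex $o$, and write $\oplus$ for symmetric difference. Let $\mathcal C$ be the family of edge sets $\gamma\subset E$ whose set of odd-degree vertices is $\{o\}\oplus\{v\}$ for some vertex $v$. Denote this vertex by $v(\gamma)$.

The sets with a given $v(\gamma)$ form a coset of the cycle space, so every vertex arises from the same number $\mu\ge1$ of sets. If $v(\gamma)=u$ and $e=uw$, then $\gamma\oplus e\in\mathcal C$ and $v(\gamma\oplus e)=w$. Let $K$ be the $\ell_1$ ball of $\mathbb R^{\mathcal C}$.

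Define $\kappa_\gamma\in[0,1]^{\mathcal C}$ by

$$\kappa_\gamma(\gamma')=\frac1k\,\#\{i:\gamma\cap E_i=\gamma'\cap E_i\}.$$

It has two properties:

$$\|\kappa_\gamma-\kappa_{\gamma\oplus e}\|_\infty\le\zeta,\qquad \kappa_\gamma(\gamma')\le\zeta\ \text{ if }\ \mathrm{dist}(v(\gamma),v(\gamma'))\ge k. \tag{5}$$

The first holds because $e$ has at most $s\le\zeta k$ colors. For the second, $v(\gamma)$ and $v(\gamma')$ are the only odd-degree vertices of $\gamma\oplus\gamma'$, so this set contains a path between them. Every color on which $\gamma$ and $\gamma'$ agree is absent from the first $k$ edges of that path.

*The features.* The set $\mathcal A$ consists of $\mathbf 0$ and the following vectors, for all $\gamma\in\mathcal C$, all colors $i$, and all neighbors $w$ of $u=v(\gamma)$:

$$\mathbf b_{\gamma,i}(\gamma')=\eta\,\mathbf 1\{\gamma\cap E_i=\gamma'\cap E_i\},\qquad \mathbf t_{\gamma,w}(\gamma')=\kappa_\gamma(\gamma')\,\chi_{uw}(v(\gamma')).$$

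By (4) and (5), with $e=uw$,

$$\Big\|\sum_{w\sim u}\mathbf t_{\gamma,w}\Big\|_\infty\le1,\qquad \|\mathbf t_{\gamma,w}+\mathbf t_{\gamma\oplus e,u}-\kappa_\gamma\|_\infty\le2\zeta. \tag{6}$$

*Their complexity.* We first bound the VC dimension of the functions $(u,w)\mapsto\chi_{uw}(v)$, indexed by $v$. Suppose they shatter $m$ directed edges $(u_l,w_l)$.

Some $v_0$ gives the all-ones pattern. These edges, and all vertices with a nonzero pattern, then lie within distance $2k$ of $v_0$. By the girth bound, this ball is a tree whose distances agree with those of the graph.

Take the smallest subtree containing the $m$ edges, and mark their endpoints and its branch points. There are at most $4m$ marked vertices, and they cut the subtree into at most $4m$ segments. Classify each $v$ by its nearest point in the subtree, which is either a marked vertex or an interior point of one segment. This gives at most $8m$ classes.

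Within a class, the side of each edge $u_lw_l$ on which $v$ lies is fixed. Also, the path from $v$ to $u_l$ passes through one of at most two marked vertices, and which one depends only on $l$. The set $\{l:\mathrm{dist}(u_l,v)\le k\}$ is thus determined by two thresholds, and it takes at most $(m+1)^2$ values. So $2^m\le1+8m(m+1)^2$, which gives $m\le14$.

A supremum over $K$ in a Rademacher average is a maximum over coordinates $\gamma'$. Take orthonormal vectors $\mathbf e_{i,S}$ indexed by a color $i$ and a set $S\subset E_i$. Define unit vectors

$$\phi(\gamma)=k^{-1/2}\sum_i\mathbf e_{i,\gamma\cap E_i}.$$

Then $\mathbf b_{\gamma,i}(\gamma')=\eta\sqrt k\,\langle\mathbf e_{i,\gamma\cap E_i},\phi(\gamma')\rangle$ and $\kappa_\gamma(\gamma')=\langle\phi(\gamma),\phi(\gamma')\rangle$. By Cauchy–Schwarz, these two families have complexity at most $\eta\sqrt k\le B/2$ and 1, respectively.

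Since $\kappa\chi=(\kappa+\chi-1)_+$ for $\kappa\in[0,1]$ and $\chi\in\{0,1\}$, contraction and the VC bound show that the vectors $\mathbf t_{\gamma,w}$ have complexity at most a universal $C_0\ge1$. Splitting any list of features into the two types, the model has complexity at most $B/2+C_0$. This is at most $B$ when $B\ge B_0:=2C_0$.

*The lower bound.* Put $r=\lfloor n/k\rfloor$, so that $rk\ge n/2$. Let $\mathbf z_\gamma$ contain $r$ copies of $(\mathbf b_{\gamma,i},1)$ for each $i$, in a fixed order and padded with null examples. Let $\mathbf x_\gamma$ be the output, so $\|\mathbf x_\gamma\|_1\le\rho$.

The coordinate vector of $\gamma$ predicts $\eta$ on all non-null examples. By convexity, $V(t,1)-V(\eta,1)\ge(1-\eta)(\eta-t)$ for all real $t$. Accuracy therefore gives

$$\frac{rk}n\,(1-\eta)\,\eta\,\big(1-\kappa_\gamma^T\mathbf x_\gamma\big)\le\varepsilon,$$

and so $\kappa_\gamma^T\mathbf x_\gamma\ge\frac34$. By (6),

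$$(\mathbf t_{\gamma,w}+\mathbf t_{\gamma\oplus e,u})^T\mathbf x_\gamma\ge\tfrac34-2\zeta\rho=\tfrac12.$$

The samples $\mathbf z_\gamma$ and $\mathbf z_{\gamma\oplus e}$ differ in at most $rs$ places. Stability at the feature $\mathbf t_{\gamma\oplus e,u}$ gives

$$\mathbf t_{\gamma,w}^T\mathbf x_\gamma+\mathbf t_{\gamma\oplus e,u}^T\mathbf x_{\gamma\oplus e}\ge\tfrac12-rs\beta.$$

Sum this over the $\mu|E|$ unordered pairs $\{\gamma,\gamma\oplus e\}$ with $e$ incident to $v(\gamma)$. By the first bound in (6),

$$\mu|E|\big(\tfrac12-rs\beta\big)\le\sum_{\gamma\in\mathcal C}\Big(\sum_{w\sim v(\gamma)}\mathbf t_{\gamma,w}\Big)^T\mathbf x_\gamma\le\rho\,\mu|\mathcal V|\le\frac{\mu|E|}8.$$

Hence $\beta\ge3/(8rs)\ge3k/(8sn)$. ∎

## Appendix C. Proof of Theorem 2.4

We record two inequalities that are also needed in Appendix D. For $\mathbf x,\mathbf x'\in K$, put $\mathbf u=\mathbf x-\mathbf x'$ and

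$$\mathrm{gap}(P)=P(\mathbf x)+P(\mathbf x')-2P\big(\tfrac{\mathbf x+\mathbf x'}2\big).$$

Suppose $\mathbf x,\mathbf x'$ solve (1) on neighboring samples. Compare each with the midpoint and use convexity of the risks. Only the removed and inserted examples survive in the sum, so

$$\mathrm{gap}(P)\le\frac2n\sup_{\mathbf a}|\mathbf a^T\mathbf u|, \tag{7}$$

where $\mathbf a$ ranges over the features in the two samples.

Next let $1<r\le2$, and suppose both vectors lie in the unit ball of $\|\cdot\|_{2,r}$. Along the segment between them, $\|\cdot\|_{2,r}^r$ is continuously differentiable. At all but finitely many points $\mathbf w$ of the segment, its second derivative is at least

$$r(r-1)\sum_{g:\,\mathbf u_g\ne\mathbf 0}\|\mathbf w_g\|_2^{r-2}\|\mathbf u_g\|_2^2.$$

By Hölder's inequality and $\|\mathbf w\|_{2,r}\le1$, the sum is at least $\|\mathbf u\|_{2,r}^2$. Thus

$$\mathrm{gap}\big(\|\cdot\|_{2,r}^r\big)\ge\tfrac14(r-1)\|\mathbf u\|_{2,r}^2. \tag{8}$$

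**Part (a).** Since $\bar p\ge p$, the penalty takes values in $[0,\varepsilon]$ on $K$, which proves accuracy. We have

$$|\mathbf a^T\mathbf u|\le\|\mathbf u\|_{2,p}\le G^{1/p-1/\bar p}\|\mathbf u\|_{2,\bar p}\le e\|\mathbf u\|_{2,\bar p}.$$

Now (7) and (8) give $\beta\le8e^2D/(n\varepsilon)$.

**Part (b).** For $G\ge2$, take $k=\lfloor\min\{p/(p-1),\log_2G\}\rfloor$, which is at least $cD$. Place the cube design with parameters $(k,\frac12)$ on coordinates from $2^k$ different groups. It lies in the dual ball, so $\mathrm{fat}(\frac12)\ge k$. For $G=1$ we have $\mathrm{fat}(\frac12)\ge1=D$. Apply Theorem 2.1(b).

**Part (c).** Sort a list of $m$ step vectors by the position of the step. In each coordinate, the signed sum is a prefix sum of signs minus a suffix sum. Doob's inequality bounds the expected maximum by $4\sqrt m$.

For the lower bound, let

$$\Phi(\mathbf z)=n\min_{\mathbf x\in K}\big(R_{\mathbf z}(\mathbf x)+P(\mathbf x)\big).$$

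We estimate $\Phi$ at one sample by inserting its examples in two different orders. The first estimate is a be-the-leader argument [21]. Put

$$N=\lceil8\varepsilon n\rceil,\qquad k=\min\{\lfloor\log_2d\rfloor,N\},\qquad r=16\lceil N/k\rceil.$$

Then $128\varepsilon n\le kr\le256\varepsilon n+16\le n$. Suppose that $r\beta\le\frac14$.

Start with the all-null sample $\mathbf z_0$ and an interval of $2^k$ coordinates. At step $j$, let $\mathbf a_j$ be the step vector that halves the current interval. Choose $y_j=\pm1$ with $y_jh_{\mathbf z_{j-1}}(\mathbf a_j)\le0$, and keep the half on which $\mathbf a_j$ equals $y_j$. Obtain $\mathbf z_j$ by replacing $r$ null examples with $(\mathbf a_j,y_j)$.

By stability, $y_jh_{\mathbf z_j}(\mathbf a_j)\le\frac14$, so each new example has loss at least $\frac14$. Since $\mathbf x_{\mathbf z_j}$ is feasible for the preceding problem, $\Phi(\mathbf z_j)\ge\Phi(\mathbf z_{j-1})+r/4$. Hence

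$$\Phi(\mathbf z_k)\ge\Phi(\mathbf z_0)+kr/4.$$

Now let $\mathbf z^*$ contain only $r/16$ copies of each $(\mathbf a_j,y_j)$. Every loss is at most 2, so evaluation at $\mathbf x_{\mathbf z_0}$ gives $\Phi(\mathbf z^*)\le\Phi(\mathbf z_0)+kr/8$.

The surviving coordinate fits every example exactly. By accuracy, $\mathbf x_{\mathbf z^*}$ has total loss at most $\varepsilon n$ on $\mathbf z^*$. Its total loss on $\mathbf z_k$ is 16 times as large, so

$$\Phi(\mathbf z_k)\le\Phi(\mathbf z^*)+15\varepsilon n\le\Phi(\mathbf z_0)+kr/8+15\varepsilon n.$$

The two estimates give $kr\le120\varepsilon n$, a contradiction. Thus $\beta>1/(4r)\ge c\min\{1,\log d/(n\varepsilon)\}$. ∎

## Appendix D. Proof of Theorem 2.5

We have $\delta_J\ge\vartheta/2\ge\varepsilon$ and $J\le C\Lambda$. Since $\mathrm{fat}(\delta)\le B^2/\delta^2$, the numbers $H_j=1024\,C_1\Lambda^2B^2/\delta_j^2$ satisfy (2). All modified features lie in $[-1,1]^d$.

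**Accuracy.** Fix an example and a coordinate $l$, and put $e_j=(|a_l-a_l^{(j)}|-\delta_j)_+$. Then $e_0=0$ and $|a_l-\tilde a_l|=e_J$. By the triangle inequality, $e_j\le e_{j-1}+4\delta_j$.

Suppose $|a_l-a_{\pi_j(l)}|\le\delta_j$. Then $a_{\pi_j(l)}$ is within $e_{j-1}+3\delta_j$ of $a_l^{(j-1)}$. It is therefore within $e_{j-1}$ of $a_l^{(j)}$, so $e_j\le e_{j-1}$.

By Lemma 3.1, the sample mean of $|a_l-\tilde a_l|$ is thus at most $4\sum_j\delta_jM_j/n$, for all $l$ at once. The modification changes the risk of every $\mathbf x\in K$ by at most twice this amount. The penalty takes values in $[0,\varepsilon/2]$, so the excess empirical risk is at most

$$\frac\varepsilon2+\frac{16}n\sum_j\delta_jM_j.$$

By (3), its mean is at most $\varepsilon$. Jensen's inequality proves accuracy.

**Stability.** The replaced index belongs to some pilot with probability at most

$$\sum_jq_j\le\frac{C\Lambda^3B^2}{\delta_Jn\varepsilon}\le\frac{C\Lambda^3B\sqrt{\log d}}{n\varepsilon}.$$

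In that case the two solutions differ by at most 2 in $\ell_1$.

Otherwise the groups coincide and the modified samples are neighbors. Let $\mathbf u$ be the difference of the solutions. Put $N_j=\|S_j\mathbf u\|_1$, and in this paragraph write $\delta_{J+1}$ for $\delta_J$. The increment $\mathbf a^{(j)}-\mathbf a^{(j-1)}$ is constant on level-$j$ groups and bounded by $3\delta_j$. Hence

$$|\tilde{\mathbf a}^T\mathbf u|\le3\sum_{j=1}^{J+1}\delta_jN_j.$$

For $j\le J$ there are at most $e^{H_1+\dots+H_j}\le e^{D_j}$ groups at level $j$, and $d=e^{D_{J+1}}$. So $N_j\le e\|S_j\mathbf u\|_{p_j}$ for every $j$. Inequalities (7) and (8) give

$$\frac{\varepsilon}{8e^2(J+1)}\sum_j\frac{N_j^2}{D_j}\le\frac6n\sum_j\delta_jN_j\le\frac6n\Big(\sum_j\delta_j^2D_j\Big)^{1/2}\Big(\sum_j\frac{N_j^2}{D_j}\Big)^{1/2}.$$

Each term $\delta_j^2D_j$ is at most $C\Lambda^2B^2$. Solving for the last factor and keeping only its term $j=J+1$,

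$$\|\mathbf u\|_1\le C\Lambda^{5/2}\,\frac{B\sqrt{\log d}}{n\varepsilon}.$$

Averaging over the pilots proves the upper bound.

**Lower bound.** Use the cube design with $k=\lfloor\log_2d\rfloor$ and $\delta=\vartheta/2\ge8\varepsilon$. Its complexity is at most $\delta\sqrt k\le B$. Predictions change by at most $\delta\|\mathbf x_{\mathbf z}-\mathbf x_{\mathbf z'}\|_1$. By Theorem 2.1(b), the supremum of $\|\mathbf x_{\mathbf z}-\mathbf x_{\mathbf z'}\|_1$ over neighbors is at least

$$\frac12\min\Big\{1,\frac{\delta k}{8n\varepsilon}\Big\}\ge c\min\Big\{1,\frac{B\sqrt{\log d}}{n\varepsilon}\Big\}.\qquad∎$$
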